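# Optimal Oracle-Free Ontology Learning from Interpretations in Lightweight Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** To recover an ontology from data without supervision, a learner must recognize when its hypothesis is complete. Klarman and Britz showed that this is possible for $\mathcal{EL}^{\rm rhs}$ TBoxes, given an admissible set of finite models, and conjectured the same for $\mathcal{EL}^{\rm lhs}$. We prove the conjecture, even with inverse roles, and extend their theorem to TBoxes that mix both kinds of axioms. Our learners also decide whether the input is admissible for any TBox at all, a problem we show to be ExpTime-complete. Identification takes double exponential time for $\mathcal{EL}^{\rm rhs}$ and triple exponential time for the other three languages, and both bounds are optimal. If the size of the target is counted with the input, $\mathcal{EL}^{\rm lhs}$ is learnable in polynomial time if and only if P = NP.

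## 1 Introduction

Structured data is often available long before anyone has written an ontology for it. It is then natural to ask whether the ontology can be reconstructed from the data alone, with no expert to confirm the result. The answer depends on the ontology language, which determines both what finite data can reveal and how hard that information is to extract.

Klarman and Britz [1] posed this question for fragments of the Description Logic (DL) $\mathcal{EL}$ [2]. Their learner receives finitely many finite models of a target TBox. The models are *admissible*: together they refute every axiom of the language that the target does not entail. The main theorem of [1] identifies the target in double exponential time, with no oracle, when existential restrictions occur only on the right of axioms ($\mathcal{EL}^{\rm rhs}$). For restrictions on the left ($\mathcal{EL}^{\rm lhs}$), the learner of [1] needs an equivalence oracle, which the authors conjecture to be dispensable. Neither fragment contains a definition such as $\mathsf{Mother}\equiv\mathsf{Woman}\sqcap\exists\mathsf{hasChild}.\top$.

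We give oracle-free learners for $\mathcal{EL}^{\rm lhs}$, for its extension $\mathcal{ELI}^{\rm lhs}$ with inverse roles, and for the union $\mathcal{EL}^{\rm mix}$ of the two original fragments, which contains all such definitions. We also determine the cost of learning. With $n$ the number of individuals and vocabulary symbols, the bounds are as follows.

| Language | Is the input admissible for some TBox? | Worst-case time of identification |
|---|---|---|
| $\mathcal{EL}^{\rm rhs}$ | ExpTime-complete | $2^{2^{\Theta(n)}}$ |
| $\mathcal{EL}^{\rm lhs}$, $\mathcal{ELI}^{\rm lhs}$, $\mathcal{EL}^{\rm mix}$ | ExpTime-complete | $2^{2^{2^{\Theta(n)}}}$ |

Finite learnability extends further, to the axioms with at least one side of depth at most $k$, for any fixed $k$. These languages exhaust $\mathcal{EL}$, in which admissible sets need not exist [1].

Sections 2 and 3 fix the notation and the learning model. Section 4 shows that admissible sets exist. Section 5 presents the learners and the main theorem, and Section 6 treats lower bounds and the dependence on the size of the target. Sections 7 and 8 discuss related work and open problems. The longer proofs are in the appendix.

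## 2 Description Logic Preliminaries

All concepts and interpretations are over a finite vocabulary $\Sigma=(N_C,N_R)$. A *role* $R$ is a role name $r$ or its inverse $r^-$, and $(r^-)^-=r$. The $\mathcal{ELI}$ concepts are given by
$$C,D::=\top\mid A\mid C\sqcap D\mid\exists R.C\qquad(A\in N_C).$$
$\mathcal{EL}$ concepts use no inverses. The letter $P$ always denotes a *propositional* concept, one without $\exists$. The *depth* of a concept is the nesting depth of $\exists$, and $\exists R^k$ abbreviates $k$ nested restrictions. A *TBox* is a finite set of inclusions $C\sqsubseteq D$. We consider the following languages of inclusions:

- $\mathcal{EL}^{\rm rhs}$: $P\sqsubseteq C$ with $C$ in $\mathcal{EL}$;
- $\mathcal{EL}^{\rm lhs}$ and $\mathcal{ELI}^{\rm lhs}$: $C\sqsubseteq P$ with $C$ in $\mathcal{EL}$ and $\mathcal{ELI}$, respectively;
- $\mathcal{EL}^{\rm mix}=\mathcal{EL}^{\rm rhs}\cup\mathcal{EL}^{\rm lhs}$.

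We call these the *four languages*. In addition, $\mathcal{EL}^{(k)}$ consists of the $\mathcal{EL}$ inclusions with at least one side of depth at most $k$. Thus $\mathcal{EL}^{(0)}=\mathcal{EL}^{\rm mix}$.

Interpretations $I=(\Delta^I,\cdot^I)$, models, entailment and equivalence are defined as usual. For $X\subseteq\Delta^I$, we write $\exists R.X$ for the set of individuals with an $R$-successor in $X$. Homomorphisms preserve $\mathcal{ELI}$ concepts. Hence an inclusion $C\sqsubseteq P$ that holds in an interpretation also holds in its induced substructures.

A *tree* is a finite interpretation whose role edges, with directions ignored, form a tree without loops or parallel edges. A *subtree* is a connected induced substructure. For a node $v$ of a tree $t$, the *covering concept* $C_{t,v}$ is the $\mathcal{ELI}$ concept that holds at $d$ in $I$ iff some homomorphism $t\to I$ sends $v$ to $d$. Every concept is equivalent to the covering concept of its syntax tree. For $\mathcal{EL}$ concepts this tree is *directed* away from the root.

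A *simulation* is a relation $Z$ between two interpretations such that, whenever $xZy$, every concept name true at $x$ is true at $y$, and for every $r\in N_R$ each $r$-successor of $x$ is related to an $r$-successor of $y$. We write $x\preceq y$, and say that $y$ simulates $x$, if some simulation relates them. In that case every $\mathcal{EL}$ concept true at $x$ is true at $y$. On finite interpretations the converse holds too, and $\preceq$ is computable in polynomial time [6,7].

The *canonical model* $U_T$ of an $\mathcal{EL}$ TBox $T$ has all $\mathcal{EL}$ concepts as individuals. It puts $E$ in $A$ iff $T\models E\sqsubseteq A$, and $(E,F)$ in $r$ iff $T\models E\sqsubseteq\exists r.F$. Induction on $C$, using $D$ as the witness for $\exists r.D$, gives
$$E\in C^{U_T}\iff T\models E\sqsubseteq C.\tag{1}$$
In particular $U_T\models T$.

We write $\exp_2(x)=2^{2^x}$ and $\exp_3(x)=2^{\exp_2(x)}$.

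## 3 Learning Model

We use the model of [1]. The language $\mathcal L$ and the vocabulary are known to the learner.

**Definition 1 (TIP, admissibility).** A *TBox identification problem* (TIP) is a pair $(T,S)$, where $T$ is an $\mathcal L$ TBox and the *learning set* $S$ is a non-empty finite set of finite models of $T$. It is *admissible* if each $\mathcal L$ inclusion not entailed by $T$ fails in some member of $S$.

An inclusion holds throughout $S$ iff it holds in the disjoint union of $S$. We therefore treat $S$ as a single interpretation $I$ with domain $\Delta$, and set $n=|\Delta|+|N_C|+|N_R|$. Inclusions true in $I$ are called *valid*.

**Definition 2 (Base).** An *$\mathcal L$-base* of $I$ is a finite set of valid $\mathcal L$ inclusions that entails all valid $\mathcal L$ inclusions.

Thus $(T,S)$ is admissible iff $T$ is an $\mathcal L$-base of $I$. Any two $\mathcal L$-bases are equivalent. Some finite interpretations have no $\mathcal{EL}^{\rm lhs}$-base, and some have no $\mathcal{EL}^{\rm rhs}$-base [4]. We require the learner to detect this.

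**Definition 3 (Total learner).** A *total learner* for $\mathcal L$ is an algorithm that, given only $\Sigma$ and $I$, returns an $\mathcal L$-base of $I$ if there is one and rejects otherwise.

On every admissible TIP, a total learner returns a TBox equivalent to the target. If moreover every $\mathcal L$ TBox has an admissible learning set, then $\mathcal L$ is *finitely learnable* in the sense of [1].

## 4 Finite Learning Sets

The constructions of admissible sets in [1] adapt to the larger languages.

**Theorem 1 (Finite learning sets).** *In each of the four languages, every TBox $T$ has an admissible learning set.*

*Proof.* Let $con(T)$ consist of all concept names and all subconcepts of $T$. The *type* $tp(x)$ of an individual is the set of members of $con(T)$ that it satisfies. Let $M_T$ have as its domain the types realized in models of $T$. Put $\tau$ in $A$ iff $A\in\tau$. Put $(\tau,\tau')$ in $r$ iff

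- $C\in\tau'$ implies $\exists r.C\in\tau$, for all $\exists r.C\in con(T)$, and
- $C\in\tau$ implies $\exists r^-.C\in\tau'$, for all $\exists r^-.C\in con(T)$.

Then $tp$ is a homomorphism from every model of $T$ to $M_T$, so each type satisfies its members. Conversely, induction on $C\in con(T)$ shows that $\tau\in C^{M_T}$ implies $C\in\tau$. Hence $M_T\models T$. If $C\sqsubseteq P$ fails at $x$ in a model of $T$, it fails at $tp(x)$. So $M_T$ refutes all non-entailed inclusions of this form.

For inclusions $P\sqsubseteq C$, restrict $U_T$ to $con(T)$ and the conjunctions of sets of concept names. The proof of (1) still works for members of $con(T)$, so this finite substructure is a model of $T$. If $T\not\models P\sqsubseteq C$, the individual $P$ refutes the inclusion. ❑

Inverse roles cannot be allowed on the right. Every model of $A\sqsubseteq\exists r.A$ with at most $k$ individuals satisfies $A\sqsubseteq\exists r^k.\exists(r^-)^{k+1}.\top$, because a cycle can be reached in $k$ steps. This inclusion fails on a one-way infinite path labelled $A$, so no learning set is admissible.

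The next lemma transfers results between languages. Let $I^+$ extend $I$ by two individuals $\star$ and $\circ$ that satisfy all concept names, and by an $r$-edge from $\star$ to every individual, itself included, for every $r\in N_R$. Let $C^\downarrow$ result from $C$ by replacing each outermost subconcept $\exists r^-.D$ with $\top$.

**Lemma 1 (Padding).**

1. *$I^+\models C\sqsubseteq P$ iff $I\models C^\downarrow\sqsubseteq P$.*
2. *Let $\mathcal L$ be $\mathcal{EL}^{\rm lhs}$, $\mathcal{ELI}^{\rm lhs}$ or $\mathcal{EL}^{\rm mix}$. Every $\mathcal{EL}^{\rm lhs}$-base of $I$ is an $\mathcal L$-base of $I^+$. Applying $\downarrow$ to an $\mathcal L$-base of $I^+$ gives an $\mathcal{EL}^{\rm lhs}$-base of $I$.*

*Proof.* The individual $\star$ satisfies every concept, so $\exists r^-.D$ holds everywhere in $I^+$. The old individuals keep their $\mathcal{EL}$ concepts and the new ones satisfy $P$. This gives (1). For (2), note that $C^\downarrow\sqsubseteq P$ entails $C\sqsubseteq P$. Also, an $\mathcal{EL}^{\rm rhs}$ inclusion true in $I^+$ is propositional, because $\circ$ satisfies its left side and has no successors. ❑

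## 5 Learning Algorithms

We begin with $\mathcal{ELI}^{\rm lhs}$. The learner collects the minimal patterns that contradict the data.

**Definition 4 (Critical trees).** A tree is *closed* if it satisfies all valid $\mathcal{ELI}^{\rm lhs}$ inclusions. It is *critical* if it is not closed but all its proper subtrees are.

A tree $t$ fails to be closed iff it has a node $v$ and a name $A$ with $C_{t,v}^I\subseteq A^I$ and $v\notin A^t$. For critical $t$, choose such a pair and let $\alpha_t$ be the valid inclusion $C_{t,v}\sqsubseteq A$.

**Lemma 2 (Critical trees suffice).** *The inclusions $\alpha_t$ entail all valid $\mathcal{ELI}^{\rm lhs}$ inclusions. If a critical tree is rooted at its chosen node, each node has at most $n$ children.*

It remains to bound the diameter of critical trees. A *chain of length* $k\ge1$ is a tree $t$ made of disjoint rooted trees $s_0,\dots,s_k$, with an $R_i$-edge from the root of $s_{i-1}$ to the root of $s_i$. It is a *witness* if $t$ is not closed but $t-s_0$ and $t-s_k$ are. A critical tree of diameter $k\geq1$ is a witness of length $k$: cut it along a longest path. A long witness contains a violation that no shallow valid axiom can detect.

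**Lemma 3 (Witness graph).** *In time $2^{O(n)}$ one can construct a directed graph $\mathcal G$ with sets of initial, final and bad vertices that has the following property. Call a walk accepting if it leads from an initial to a final vertex and visits a bad one. For every $k\ge1$, there is a witness of length $k$ iff there is an accepting walk of length $k$.*

*Proof sketch.* A vertex records the possible images in $I$ of the root of one $s_i$, together with the constraints imposed on that root from either side, with and without the end trees. This takes five subsets of $\Delta$. ❑

Write $|\mathcal G|$ for the number of vertices.

> **Algorithm 1** Learning $\mathcal{ELI}^{\rm lhs}$ TBoxes.
>
> 1. Construct $\mathcal G$.
> 2. If some accepting walk has length at least $|\mathcal G|$, reject.
> 3. Return the inclusions $\alpha_t$ for all critical trees $t$ with at most $(n+1)^{|\mathcal G|}$ nodes.

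For $\mathcal{EL}^{\rm rhs}$ we work with the *definable* sets, those of the form $C^I$ with $C$ in $\mathcal{EL}$. Let $\pi(X)$ be the conjunction of the names true throughout $X$.

**Definition 5 (Essential edges).** For definable $X$, write $X\to_rY$ if $Y$ is inclusion-minimal among the definable sets with $X\subseteq\exists r.Y$. This edge is *essential* if $\pi(X)^I\not\subseteq\exists r.Y$. Let $W$ be the least family that contains every $Y$ with $P^I\to_rY$ for some $P,r$, and is closed under following essential edges.

An edge that is not essential follows from the concept names at its source, so the learner need not unfold it.

> **Algorithm 2** Learning $\mathcal{EL}^{\rm rhs}$ TBoxes.
>
> 1. Compute $W$. If it contains a cycle of essential edges, reject.
> 2. For $X\in W$, let $D_X$ be the conjunction of $\pi(X)$ and all $\exists r.D_Y$ with $X\to_rY$ essential.
> 3. For each conjunction $P$ of a set of names, return $P\sqsubseteq\pi(P^I)$ and all $P\sqsubseteq\exists r.D_Y$ with $P^I\to_rY$.

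For example, let $I$ consist of an $r$-cycle on $a,b$ and an isolated individual, with $A^I=\{a\}$. Then $\{b\}\to_r\{a\}$ is essential and $\{a\}\to_r\{b\}$ is not. The output is equivalent to $A\sqsubseteq\exists r.\exists r.A$.

**Lemma 4 (Essential cycles).** *If Algorithm 2 does not reject, it returns an $\mathcal{EL}^{\rm rhs}$-base. It does not reject if some $\mathcal{EL}^{\rm mix}$ TBox true in $I$ entails all valid $\mathcal{EL}^{\rm rhs}$ inclusions.*

In a mixed TBox, each kind of axiom can trigger the other. Nevertheless, the two kinds can be learned separately.

**Lemma 5 (Separation).** *$I$ has an $\mathcal{EL}^{\rm mix}$-base iff it has both an $\mathcal{EL}^{\rm lhs}$-base and an $\mathcal{EL}^{\rm rhs}$-base. The union of the latter two is then an $\mathcal{EL}^{\rm mix}$-base.*

We can now prove the main result.

**Theorem 2 (Correct identification).** *Each of the four languages has a total learner and is finitely learnable. The learner decides in time $2^{O(n)}$ whether a base exists. It constructs a base in time $\exp_2(O(n))$ for $\mathcal{EL}^{\rm rhs}$, and in time $\exp_3(O(n))$ for $\mathcal{EL}^{\rm lhs}$, $\mathcal{ELI}^{\rm lhs}$ and $\mathcal{EL}^{\rm mix}$.*

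*Proof.* Suppose Algorithm 1 rejects. Then an accepting walk repeats a vertex, so there are arbitrarily long accepting walks and hence arbitrarily long witnesses. Assume that $T$ is a base, with concepts of depth at most $d$, and take a witness $t$ of length $k>2d$. A match in $t$ of a left side of $T$ has a connected image of diameter at most $2d$. It therefore lies in $t-s_0$ or in $t-s_k$, both of which satisfy $T$. So $t\models T$. As $T$ is a base, $t$ is closed, a contradiction.

Suppose Algorithm 1 does not reject. Then every critical tree has diameter less than $|\mathcal G|$. By Lemma 2 it has at most $(n+1)^{|\mathcal G|}$ nodes, and the output is a base.

Step 2 asks whether an accepting walk visits a vertex lying on a cycle, which takes time polynomial in $|\mathcal G|$. Step 3 inspects $\exp_3(O(n))$ trees with $\exp_2(O(n))$ nodes each. Testing a tree for criticality takes polynomial time, since only subtrees obtained by deleting one leaf need to be checked. This settles $\mathcal{ELI}^{\rm lhs}$. For $\mathcal{EL}^{\rm lhs}$, run Algorithm 1 on $I^+$ and apply Lemma 1.

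Algorithm 2 is a total learner for $\mathcal{EL}^{\rm rhs}$ by Lemma 4. The definable sets are the closure of $\Delta$ and the sets $A^I$ under intersection and the operations $\exists r$. So step 1 takes time $2^{O(n)}$. Each $D_X$ has depth at most $2^n$ and branching at most $n2^n$, which gives the stated time.

For $\mathcal{EL}^{\rm mix}$, run both learners and apply Lemma 5. Finite learnability follows by Theorem 1. ❑

If repeated subconcepts may be shared in the output, Algorithm 2 runs in time $2^{O(n)}$.

**Corollary 1 (One side of bounded depth).** *For every $k$, the language $\mathcal{EL}^{(k)}$ has a total learner and is finitely learnable.*

*Proof.* Let $\Gamma$ be a finite set of $\mathcal{EL}$ concepts of depth at most $k$ that represents all such concepts up to equivalence. Introduce a name $A_C$ for each $C\in\Gamma$, and let $\mathit{Def}$ be the mixed TBox $\{A_C\equiv C\mid C\in\Gamma\}$. Let $I^\Gamma$ be the expansion of $I$ that satisfies $\mathit{Def}$, and let $\sigma$ substitute $C$ for $A_C$.

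Up to equivalence, the $\mathcal{EL}^{(k)}$ inclusions are exactly the $\sigma\alpha$ with $\alpha$ mixed. Moreover, $I^\Gamma\models\alpha$ iff $I\models\sigma\alpha$. Substitution preserves entailment, so $\sigma$ maps mixed bases of $I^\Gamma$ to $\mathcal{EL}^{(k)}$-bases of $I$. Conversely, if $T$ is mixed and $\sigma T$ is an $\mathcal{EL}^{(k)}$-base of $I$, then $T\cup\mathit{Def}$ is a mixed base of $I^\Gamma$. Theorem 2 therefore gives a total learner. Applying Theorem 1 to $T\cup\mathit{Def}$ and dropping the new names gives an admissible set for $\sigma T$. ❑

## 6 Complexity of Learning

The running times in Theorem 2 are optimal up to the constant in the top exponent, because the output can be that large.

**Theorem 3 (Size of the target).** *Let $m\ge2$.*

1. *There is a TIP with $n=4m+8$ that is admissible in each of $\mathcal{EL}^{\rm lhs}$, $\mathcal{ELI}^{\rm lhs}$ and $\mathcal{EL}^{\rm mix}$, such that every $\mathcal{EL}$ or $\mathcal{ELI}^{\rm lhs}$ TBox equivalent to its target has at least $\exp_3(m-1)$ axioms.*
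2. *There is an admissible $\mathcal{EL}^{\rm rhs}$ TIP with $n=5m+2$ such that every $\mathcal{EL}^{\rm rhs}$ TBox equivalent to its target has size at least $\exp_2(m-1)$.*

*Proof sketch.* In (1), two individuals encode the property of being the root of a binary tree with leaves in $A$. No concept name expresses this property, but together with a name $E$ it implies $A$. A counter forces $E$ to occur along every path of length $2^m$, which makes the theory finitely axiomatizable. Triple exponentially many binary trees do not trigger the counter, and each needs its own axiom. ❑

Since (1) counts axioms, sharing subconcepts does not reduce this bound. The exponential admissibility test is also unavoidable.

**Theorem 4 (Recognizing admissible sets).** *For each of the four languages, deciding whether a learning set is admissible for some TBox is ExpTime-complete.*

Theorem 3 concerns enormous targets, so it is natural to measure time against the target as well. Let $\|\cdot\|$ denote encoding length, including the vocabulary.

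**Theorem 5 (Learning small targets).** *There is a learner for $\mathcal{EL}^{\rm lhs}$ that identifies the target of every admissible TIP $(T,S)$ in time polynomial in $\|T\|+\|S\|$, counting calls to a SAT solver as single steps. A learner with this running time and no solver exists iff* P = NP.

*Proof sketch.* Deciding whether a hypothesis is a base of $I$ is in coNP. The solver can therefore answer the equivalence queries of the algorithm of Konev et al. [8], without any access to the target. The necessity of P = NP follows from Babin's theorem on propositional implications [9]. ❑

## 7 Related Work

The learning model, the type construction and the double exponential learner for admissible $\mathcal{EL}^{\rm rhs}$ inputs are due to Klarman and Britz [1]. Our proofs do not rely on their algorithms.

Baader and Distel [3] showed that every finite interpretation has a base in full $\mathcal{EL}$, and their construction was refined in [4,5]. Hosemann et al. [6] extended the result to $\mathcal{ELI}$ and proved a tight double exponential size bound. These bases do not identify a target in a fragment. For example, they always entail $\exists r^n.\top\sqsubseteq\exists r^{n+1}.\top$, even if the target is empty. Guimarães et al. [4] observed that bases in the one-sided fragments may fail to exist. We decide when they exist, and show that they can be exponentially larger than bases in full $\mathcal{EL}$. Funk, Hosemann and Lutz [10] study the different task of characterizing ontologies by positive and negative examples. They use concepts like the one following Theorem 1 for a negative result on $\mathcal{ELI}$.

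Several of our techniques have precedents. Critical trees are analogous to critical obstructions in constraint satisfaction [11]. The pumping argument follows the automata approach to boundedness of monadic Datalog [12]. Definable sets underlie the bases of [3,6], and the test in Algorithm 2 is related to existence tests for most specific generalizations [13]. Theorem 3(2) adapts the known blow-up of products; compare [6].

Uniform interpolation in $\mathcal{EL}$ also has an ExpTime-complete existence problem [14] and triple exponential outputs [15]. Encoding non-simulation by auxiliary names suggests another route from there to the $\mathcal{EL}^{\rm lhs}$ upper bounds; our direct argument also covers inverse roles. We borrow the idea of counting binary trees of exponential depth from Nikitina and Rudolph [15]. Their input is a small TBox, whereas Theorem 3 requires a small admissible model.

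## 8 Conclusions and Outlook

The equivalence oracle of [1] is unnecessary for $\mathcal{EL}^{\rm lhs}$, for $\mathcal{ELI}^{\rm lhs}$ and for every $\mathcal{EL}^{(k)}$. The learner can also check whether its input is admissible for any target.

Three questions remain open. Our lower bounds use a growing vocabulary, and we do not know the complexity for a fixed one. We have no matching bounds for $\mathcal{EL}^{(k)}$ with $k>0$. Finally, we do not know whether Theorem 5 extends to inverse roles.

## Appendix

To *saturate* a tree under a set $H$ of inclusions $C\sqsubseteq P$ is to add the concept names forced by $H$ until the tree is a model of $H$. A homomorphism from the tree to a model of $H$ remains a homomorphism throughout this process.

### Proof of Lemma 2.

Let $H$ be the set of all $\alpha_t$, and let $C\sqsubseteq A$ be valid. Saturate the tree of $C$ under $H$. All subtrees of the result satisfy $H$, so none is critical. A minimal non-closed subtree would be critical, so the result is closed and its root satisfies $A$. Since saturation preserves homomorphisms into models of $H$, we get $H\models C\sqsubseteq A$.

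Now root a critical tree $t$ at its chosen node $v$. For a node $w$, let $X_w$ be the set of images of $w$ under homomorphisms into $I$ of the subtree below $w$. This is the intersection of the extensions of the names at $w$ with one set $\exists R.X_{w'}$ for each child $w'$. One of these sets suffices to exclude any given individual outside $X_w$. So if $w$ has more than $n$ children, some child can be deleted, with its subtree, without changing $X_w$. Then $X_v=C_{t,v}^I$ is unchanged as well, and a proper subtree is not closed. This contradicts criticality. ❑

### Proof of Lemma 3.

For a rooted tree $s$, let $ext(s)$ be the set of images of its root under homomorphisms $s\to I$. For $Y\subseteq\Delta$, call $s$ *$Y$-closed* if the following holds for every node $v$ and name $A$: if all homomorphisms $s\to I$ that send the root into $Y$ send $v$ into $A^I$, then $v\in A^s$. A tree is closed iff it is $\Delta$-closed.

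**Profiles.** Let $s\oplus_Rs'$ attach the root of $s'$ as a new $R$-successor of the root of $s$. Put $X=ext(s)$ and $X'=ext(s')$. A homomorphism of $s\oplus_Rs'$ is a pair of homomorphisms whose root images are $R$-related. Therefore:

- $ext(s\oplus_Rs')=X\cap\exists R.X'$;
- $s\oplus_Rs'$ is $Y$-closed iff $s$ is $(Y\cap\exists R.X')$-closed and $s'$ is $\exists R^-.(X\cap Y)$-closed.

A *profile* is a tuple $(X,(Y_j,b_j)_{j=1,2,3})$ for which some rooted tree $s$ has $ext(s)=X$, with $b_j$ the truth value of "$s$ is $Y_j$-closed". Every rooted tree is built from single nodes by the operations $\oplus_R$. So the profiles are generated from those of single nodes by the rule
$$\frac{(X,(Y_j\cap\exists R.X',\,b_j)_j)\qquad(X',(\exists R^-.(X\cap Y_j),\,b'_j)_j)}{(X\cap\exists R.X',(Y_j,\,b_j\wedge b'_j)_j)}.$$
There are $2^{O(n)}$ single nodes and rule instances, so all profiles can be computed in time $2^{O(n)}$.

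**Chains.** Consider a chain $t$, and put $X_i=ext(s_i)$. Let $*$ be a new symbol, with the convention $\exists R.(X\cap *)=\Delta$. Set $\lambda_0=\rho_k=\Delta$ and $\lambda'_0=\rho'_k=*$. For $1\le i\le k$, set
$$\begin{aligned}\lambda_i&=\exists R_i^-.(X_{i-1}\cap\lambda_{i-1}),&\rho_{i-1}&=\exists R_i.(X_i\cap\rho_i),\\ \lambda'_i&=\exists R_i^-.(X_{i-1}\cap\lambda'_{i-1}),&\rho'_{i-1}&=\exists R_i.(X_i\cap\rho'_i).\end{aligned}\tag{2}$$
By induction from both ends, a homomorphism $s_i\to I$ extends to $t$ iff it sends the root into $\lambda_i\cap\rho_i$. For $i>0$, the corresponding set for $t-s_0$ is $\lambda'_i\cap\rho_i$. For $i<k$, the set for $t-s_k$ is $\lambda_i\cap\rho'_i$. Hence $t$ is a witness iff

- each $s_i$ with $i>0$ is $(\lambda'_i\cap\rho_i)$-closed,
- each $s_i$ with $i<k$ is $(\lambda_i\cap\rho'_i)$-closed, and
- some $s_i$ is not $(\lambda_i\cap\rho_i)$-closed.

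**The graph.** A vertex is a tuple $(X,\lambda,\rho,\lambda',\rho')$ for which some rooted tree $s$ has $ext(s)=X$, is $(\lambda'\cap\rho)$-closed unless $\lambda'=*$, and is $(\lambda\cap\rho')$-closed unless $\rho'=*$. The vertex is *bad* if some such $s$ is not $(\lambda\cap\rho)$-closed. It is *initial* if $(\lambda,\lambda')=(\Delta,*)$, and *final* if $(\rho,\rho')=(\Delta,*)$. There is an edge from one vertex to another if, with indices $i-1$ and $i$, they satisfy (2) for some role $R_i$.

The graph can be computed from the profiles in time $2^{O(n)}$. A witness yields an accepting walk of the same length. Conversely, given an accepting walk, choose a role for each step and a tree for each position, using at one bad position a tree that makes it bad. The resulting chain satisfies the three conditions above. ❑

### Proof of Lemma 4.

Suppose the algorithm returns $H$. Induction along essential edges gives $X\subseteq D_X^I$, so $I\models H$. We prove two claims simultaneously by induction on the $\mathcal{EL}$ concept $C$:

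- (a) if $P^I\subseteq C^I$, then $H\models P\sqsubseteq C$;
- (b) if $X\in W$ and $X\subseteq C^I$, then $H\models D_X\sqsubseteq C$.

The cases of $\top$, names and conjunctions are immediate. Let $C=\exists r.F$. For (a), there is an edge $P^I\to_rY$ with $Y\subseteq F^I$, and we apply (b) to $Y$ and $F$. For (b), take an edge $X\to_rY$ with $Y\subseteq F^I$. If it is essential, apply (b) to $Y$ and $F$ again. Otherwise $\pi(X)^I\subseteq C^I$, and (a), already proved for $C$, gives $H\models\pi(X)\sqsubseteq C$. By (a), $H$ is a base.

Now let $T$ be a mixed TBox that is true in $I$ and entails all valid $\mathcal{EL}^{\rm rhs}$ inclusions. For a concept $E$, let $\mathit{Succ}_r(E)$ be the finite set of those $F$ for which $\exists r.F$ is a top-level conjunct either of $E$, or of the right side of some $P\sqsubseteq D\in T$ with $T\models E\sqsubseteq P$. We claim that
$$T\models E\sqsubseteq\exists r.C\quad\Longrightarrow\quad T\models F\sqsubseteq C\text{ for some }F\in\mathit{Succ}_r(E).\tag{3}$$
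Add to $U_T$ an individual $x$ with the same names as the individual $E$, and with $r$-successors $\mathit{Succ}_r(E)$ for each $r$. These are also successors of $E$, so $x\preceq E$. Hence the axioms of $T$ with a propositional right side hold at $x$. Those with a propositional left side hold at $x$ by construction, as does the concept $E$. The extension is thus a model of $T$, and (3) follows from (1).

Say that $E$ *generates* $X$ if, for all $\mathcal{EL}$ concepts $C$, we have $X\subseteq C^I$ iff $T\models E\sqsubseteq C$. By assumption $P$ generates $P^I$.

Let $E$ generate $X$, and let $X\to_rY$. Every $C$ with $Y\subseteq C^I$ satisfies the premise of (3). These concepts are closed under conjunction and $\mathit{Succ}_r(E)$ is finite, so a single $F$ works for all of them. Taking a concept that defines $Y$ gives $F^I\subseteq Y$. Also $T\models E\sqsubseteq\exists r.F$, so $X\subseteq\exists r.F^I$. By minimality $F^I=Y$, and hence $F$ generates $Y$.

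If $F$ comes from an axiom $P\sqsubseteq D$, then $X\subseteq P^I$ and so $\pi(X)^I\subseteq P^I\subseteq\exists r.Y$. For an essential edge, therefore, $\exists r.F$ is a conjunct of $E$, and $F$ has smaller depth than $E$. Every member of $W$ has a generator, so none starts an infinite path of essential edges. ❑

### Proof of Lemma 5.

The union of the two bases is a mixed base by definition. Conversely, let $T$ be a mixed base, with concepts of depth at most $k$. Lemma 4 gives an $\mathcal{EL}^{\rm rhs}$-base. Let $H$ consist of the valid $\mathcal{EL}^{\rm lhs}$ inclusions of depth at most $k$, a finite set up to equivalence. We show that every model $J$ of $H$ satisfies all valid $\mathcal{EL}^{\rm lhs}$ inclusions.

For $x\in\Delta^J$, let $P_x$ be the conjunction of the names at $x$. Form $J'$ from the disjoint union of $J$ and $U_T$ by adding $r$-edges from each such $x$ to all $r$-successors of $P_x$ in $U_T$.

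We claim that if $x\in\Delta^J$ satisfies $C$ in $J'$, then $x$ satisfies in $J$ some $C'$ of no greater depth with $T\models C'\sqsubseteq C$. The proof is by induction on $C$, and only $C=\exists r.D$ needs an argument. If the witnessing successor lies in $J$, take $C'=\exists r.D'$. If it lies in $U_T$, take $C'=P_x$ and use (1).

For $C\sqsubseteq P\in T$, the resulting inclusion $C'\sqsubseteq P$ is valid and of depth at most $k$. It thus holds in $J$, so $C\sqsubseteq P$ holds at $x$ in $J'$. If $P\sqsubseteq D\in T$ and $x$ satisfies $P$, the top-level names of $D$ hold at $x$ because $J\models H$. The top-level restrictions of $D$ hold by the added edges.

So $J'\models T$, and $J'$ satisfies all valid $\mathcal{EL}^{\rm lhs}$ inclusions. Its induced substructure $J$ does too. ❑

### Proof of Theorem 3.

Call a sequence over $\{1,\dots,m\}$ *good* if it has no factor $i\gamma i$ in which all entries of the possibly empty sequence $\gamma$ are smaller than $i$. A good sequence contains $m$ at most once, so by induction its length is at most $2^m-1$. This length is attained by the ruler sequence $w_m$, where $w_1=1$ and $w_{i+1}=w_i\,(i{+}1)\,w_i$.

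Both parts use role names $r_{j,i}$ with $j\in\{0,1\}$ and $1\le i\le m$. We call $i$ the *rank* of $r_{j,i}$.

**Part 1.** Let $\Delta=\{u,h_0,h_1,e,b_1,\dots,b_m\}$ and
$$A^I=\Delta\setminus\{h_0,h_1,e\},\qquad E^I=\Delta\setminus\{e\},\qquad B_k^I=\Delta\setminus\{b_k\}\quad(1\le k\le m).$$
The $r_{j,i}$-successors are as follows.

| Individual | Successors |
|---|---|
| $u$, $h_{1-j}$ | $u$ |
| $h_j$ | $h_0,h_1$ |
| $e$ | $b_i$ |
| $b_k$ | $b_k$ if $i<k$; none if $i=k$; $u$ if $i>k$ |

Let $\mathcal B$ be the least set of concepts that contains $A$, and contains $\exists r_{0,i}.D\sqcap\exists r_{1,i'}.D'$ for all ranks $i,i'$ and all $D,D'\in\mathcal B$. Let $T_0$ consist of all inclusions
$$\exists r_{j,i}.\top\sqsubseteq B_i,\qquad\exists r_{j,i}.B_k\sqsubseteq B_k\ \ (i<k),\qquad\exists r_{j,i}.B_i\sqsubseteq E,\qquad A\sqsubseteq E.$$
Let $T$ extend $T_0$ by $E\sqcap D\sqsubseteq A$ for all $D\in\mathcal B$ of depth at most $2^m$.

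The table shows that $I\models T_0$. By induction, neither $h_0$ nor $h_1$ satisfies a member of $\mathcal B$. Hence $I\models T$.

*Claim 1. $T\models E\sqcap D\sqsubseteq A$ for every $D\in\mathcal B$.*

We use induction on the size of $D$. Suppose $D$ has depth greater than $2^m$, and consider a match of $E\sqcap D$ at $x$ in a model of $T$. The last $2^m$ ranks on a longest branch of $D$ contain a forbidden factor $i\gamma i$. It starts at an inner node $v$ other than the root, and $T_0$ forces $E$ at the image of $v$. By induction, applied to the subconcept at $v$, that image satisfies $A$. Replacing this subconcept by $A$ gives a smaller member of $\mathcal B$ that is true at $x$. By induction again, $x$ satisfies $A$.

*Claim 2. In any interpretation, an individual that satisfies no member of $\mathcal B$ is simulated by $h_0$ or $h_1$.*

Relate every individual to $u$. Relate $x$ to $h_j$ if it satisfies neither $A$ nor any $\exists r_{j,i}.D$ with $1\le i\le m$ and $D\in\mathcal B$. An individual that satisfies no member of $\mathcal B$ is then related to $h_0$ or $h_1$. This applies in particular to the $r_{j,i}$-successors of individuals related to $h_j$. So the relation is a simulation.

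*Claim 3. $T$ is an $\mathcal{EL}^{\rm lhs}$-base of $I$.*

In a model of $T$, relate every individual to $u$, those outside $B_k$ to $b_k$, and those outside $E$ to $e$. By $T_0$ this is a simulation. An individual in $E$ but outside $A$ is simulated by some $h_j$, by Claims 1 and 2. So for every name $N$, each individual outside $N$ is simulated by an individual outside $N^I$. Every valid inclusion $C\sqsubseteq N$ therefore holds in the model, which proves the claim.

By Lemma 1, $(T,\{I^+\})$ is admissible in the three languages. It has $m+6$ individuals and $3m+2$ symbols.

To count axioms, let $\ell=2^m-1$. Let $\mathcal F$ consist of the members of $\mathcal B\setminus\{A\}$ in which the ranks along every branch form a prefix of $w_m$. Put $a_0=1$ and $a_{p+1}=a_p^2+1$, so that $a_p\ge\exp_2(p-1)$ for $p\ge1$. Then
$$|\mathcal F|=a_{\ell-1}^2\ge\exp_2(\ell-1)\ge\exp_3(m-1).$$

For $D\in\mathcal F$, let $J_D$ be the tree of $D$ with $E$ added at the root, saturated under $T_0$. In $J_D$, the name $A$ holds exactly at the leaves. Hence $D$ is the only member of $\mathcal B$ true at the root. Since $w_m$ is good, $E$ holds exactly at the root and the leaves. So $J_D\not\models T$, but adding $A$ at the root gives a model $J'_D$ of $T$.

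Let $H\equiv T$ be in $\mathcal{EL}$ or $\mathcal{ELI}^{\rm lhs}$. Some $C\sqsubseteq F\in H$ fails at a node of $J_D$. At that node, $F$ is false in $J_D$ and true in $J'_D$. Now $F$ is an $\mathcal{EL}$ concept and the root has no predecessor. So the node is the root, and $A$ is a top-level conjunct of $F$. Thus $T\models C\sqsubseteq A$, and Lemma 1 gives $I\models C^\downarrow\sqsubseteq A$.

Suppose that the same axiom fails in $J_{D'}$ for some other $D'\in\mathcal F$. In the direct product $J_D\times J_{D'}$, the pair of roots satisfies exactly the $\mathcal{EL}$ concepts true at both roots. It thus satisfies $C^\downarrow$ and no member of $\mathcal B$. By Claim 2, some $h_j$ satisfies $C^\downarrow$, although $h_j\notin A^I$. This contradiction shows that $|H|\ge|\mathcal F|$.

**Part 2.** For $1\le k\le m$, take two *counter* individuals $y_k^0$ and $y_k^1$. A role of rank $i$ leads from $y_k^c$ to $y_k^c$ if $i<k$, and to $y_k^0$ if $i>k$. A role of rank $k$ leads from $y_k^0$ to $y_k^1$, and nowhere from $y_k^1$. A role word with a good rank sequence can be followed from every $y_k^0$. For any other word, there is a $k$ such that it can be followed from neither $y_k^0$ nor $y_k^1$.

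Add an isolated individual, and for each $k$ an individual $c_k$ with the same successors as $y_k^0$. The only concept name is $A$, and it holds exactly at the $c_k$. Then $n=5m+2$.

Let $G$ be the concept whose tree is the prefix tree of all role words with good rank sequences. Because of the isolated individual, every valid inclusion $\top\sqsubseteq C$ is a tautology. Since roles are functional, $A\sqsubseteq C$ is valid iff $A$ occurs at most at the root of $C$ and all branches of $C$ have good rank sequences. So $\{A\sqsubseteq G\}$ is a base.

Given any base $H$, glue the trees of the right sides of its non-tautological axioms at a common root labelled $A$. The result is a model of $H$, so its root satisfies $G$. It therefore has at least $2^{2^m-1}\ge\exp_2(m-1)$ nodes at depth $2^m-1$, each contributed by a restriction in $H$. ❑

### Proof of Theorem 4.

Membership follows from Theorem 2. For hardness we use the following ExpTime-hard problem, the complement of product simulation [16,17]. Given a finite interpretation $J$, a non-empty set $\Pi\subseteq\Delta^J$ and an individual $q\notin\Pi$, decide whether there is a *separator*: an $\mathcal{EL}$ concept true throughout $\Pi$ and false at $q$.

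We may assume that $J$ has no concept names, by replacing each name with a fresh role leading to a fresh sink. In polynomial time we construct an interpretation $I$ that has a base iff there is no separator. By Lemma 1 it suffices to treat $\mathcal{EL}^{\rm rhs}$ and $\mathcal{EL}^{\rm lhs}$. Both constructions use new role names $f,g$. A *primed* individual $x'$ has an $f$-loop and a $g$-edge to $x$, and no other outgoing $f$- or $g$-edges.

**The case of $\mathcal{EL}^{\rm rhs}$.** Take disjoint copies $J_1,J_2$ of $J$, placing $\Pi$ in $J_1$ and $q$ in $J_2$. Add an isolated individual and $q'$. For each $p\in\Pi$, add $p'$ and an individual $c_p$ with $f$-edges to $p'$ and $q'$. A name $A$ holds exactly at the $c_p$. Each $x\in\Delta^{J_2}\cup\{q'\}$ has a name $Z_x$ that is true only at $x$. Every valid inclusion $\top\sqsubseteq C$ is a tautology.

Suppose there is no separator. Then a concept true at all $p'$ is true at $q'$. So $A\sqsubseteq\exists f.C$ is valid iff $q'$ satisfies $C$. With $Q$ the conjunction of all names, the following inclusions form a base:

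- $A\sqsubseteq\exists f.Z_{q'}$;
- $Z_x\sqsubseteq\exists r.Z_y$, for each role name $r$ and each $r$-edge $(x,y)$ within $\Delta^{J_2}\cup\{q'\}$;
- $N\sqcap N'\sqsubseteq Q\sqcap\exists r.Q$, for distinct concept names $N,N'$ and each role name $r$.

Suppose $C$ is a separator, and let $K\ge1$. Then $A\sqsubseteq\exists f^{K+1}.\exists g.C$ is valid. Replace each $p'$ by an $f$-path of $K$ unlabelled individuals, each with a $g$-edge to $p$, where $c_p$ points to the first. This refutes the inclusion. Every labelled individual keeps its concepts of depth at most $K$, so all valid inclusions of that depth still hold. As $K$ is arbitrary, there is no base.

**The case of $\mathcal{EL}^{\rm lhs}$.** Let $m=|\Delta^J|$. Replace each role $r$ of $J$ by copies $r_1,\dots,r_m$, where $r_i$ has rank $i$. Add the counters $y_k^c$ from the proof of Theorem 3, and put $\Pi'=\Pi\cup\{y_1^0,\dots,y_m^0\}$. Add $x'$ for each $x\in\Pi'\cup\{q\}$, and an individual $u$ with loops for all roles. Ranked roles lead from primed individuals to $u$. The roles $f,g$ lead from unprimed individuals to $u$. Each concept name is true everywhere, with these exceptions:

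- $Z_x$ is false at $x$, where $x$ is a counter or $x=p'$ with $p\in\Pi'$;
- $A_{d,k}$ is false at $d,y_k^0,y_k^1$, where $d\in\Delta^J$ and $1\le k\le m$;
- $A_p$ is false at $p',q'$, where $p\in\Pi'$.

Suppose a separator exists. The families of subsets of $\Delta^J$ definable with depth at most $i$ grow strictly until they stabilize. So there is a separator of depth at most $2^m-1$. Ranking its levels by $w_m$ gives a concept $C$ that is true throughout $\Pi'$ and false at $q$.

For $K\ge1$, saturate the tree of $\exists f^K.\exists g.C$ under all valid inclusions. For every $p\in\Pi'$, it maps into $I$ with its $f$-path sent to $p'$. So no $A_p$ occurs on that path. Now give the root all names true at $q'$. The tree truncated at depth $K$ maps to $q'$, so the tree satisfies all valid inclusions of depth at most $K$. But it violates the valid inclusion $Z_{p'}\sqcap\exists f^K.\exists g.C\sqsubseteq A_p$, for any $p\in\Pi'$. Hence there is no base.

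Suppose there is no separator. Let $t$ be a directed tree with root $v$ that satisfies all valid inclusions. Then $v$ carries a name $N$ iff no individual outside $N^I$ simulates $v$. We claim that, for every $x\in\Delta$, if $v\not\preceq x$ then this remains so after truncating $t$ at depth $2^m$. Call the subtree reachable from a node by ranked edges its *ranked part*. Since $u$ simulates everything, there are three cases.

1. Let $x$ be a counter or some $p'$ with $p\in\Pi'$. Then $v$ carries $Z_x$.
2. Let $x\in\Delta^J$. Only the ranked part of $v$ matters for simulation by $x$. If it has depth less than $2^m$, it survives the truncation. Otherwise, for some $k$, neither $y_k^0$ nor $y_k^1$ simulates $v$. Then $v$ carries $A_{x,k}$.
3. Let $x=q'$. Some node reachable from $v$ by $f$-edges either carries some $A_p$ or has a $g$-child $w\not\preceq q$. In the latter case $w\not\preceq p$ for some $p\in\Pi'$. Indeed, otherwise the ranked part of $w$ contains no $A_{d,k}$, and erasing its names and ranks yields a separator. In both cases $v\not\preceq p'$ for some $p\in\Pi'$, so $v$ carries $A_p$.

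This proves the claim. Let $H$ consist of the valid inclusions of depth at most $2^m+1$. Every directed tree satisfying $H$ satisfies all valid inclusions, by induction on its height. Indeed, applying the claim to the children of the root shows that truncation at depth $2^m+1$ does not change the extension in $I$ of the covering concept. Saturating the tree of a left side under $H$, as in Lemma 2, now shows that $H$ is a base. ❑

### Proof of Theorem 5.

We first show that, given an $\mathcal{EL}^{\rm lhs}$ TBox $H$ true in $I$, deciding whether $H$ is a base is in coNP. Let $M=M_H$ be the type model from Theorem 1. We do not construct it.

Call $d\in X\subseteq\Delta$ *maximal in $X$* if $d\preceq d'\in X$ implies $d'\preceq d$. Let $K$ be the least set that contains the maximal individuals of each $\Delta\setminus A^I$ and, with each $d$ and for each $r$, the maximal individuals among the $r$-successors of $d$. It is computable in polynomial time. We claim that $H$ is a base iff both of the following hold:

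- (a) for every name $A$ and every $\tau\in\Delta^M\setminus A^M$, some $d\in K\setminus A^I$ has $\tau\subseteq tp(d)$;
- (b) for every $d\in K$ and every $r$-successor $\tau$ of $tp(d)$ in $M$, some $r$-successor $e\in K$ of $d$ has $\tau\subseteq tp(e)$.

Assume (a) and (b). As $H$ has no inverse roles, enlarging a type preserves its outgoing edges. So by (b), $\{(\tau,d)\mid d\in K,\ \tau\subseteq tp(d)\}$ is a simulation from $M$ to $I$. Each $C\sqsubseteq A$ not entailed by $H$ fails in $M$, and hence by (a) in $I$. So $H$ is a base.

Conversely, let $H$ be a base. Each $\tau\notin A^M$ is simulated by some $d\notin A^I$. Otherwise, choose for each such $d$ a concept true at $\tau$ and false at $d$. Their conjunction $C$ gives a valid inclusion $C\sqsubseteq A$ that fails in $M$, contradicting $M\models H$. Choosing $d$ maximal gives (a).

For (b), suppose that $X\subseteq\Delta$ and $V\subseteq\Delta^M$ satisfy $tp(X)\subseteq V$, and that each member of $V$ is simulated by a member of $X$. For $d$ maximal in $X$, we have $d\preceq tp(d)\preceq d'$ for some $d'\in X$, and so $tp(d)\preceq d$. Apply this first to the complements of $A^I$ and $A^M$. Whenever $tp(d)\preceq d$, it also applies to the sets of $r$-successors of $d$ and of $tp(d)$. By induction, $tp(d)\preceq d$ for all $d\in K$. Choosing maximal successors now gives (b).

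By (1), a set $\tau\subseteq con(H)$ lies in $\Delta^M$ iff it contains every member of $con(H)$ entailed by its conjunction under $H$. This is decidable in polynomial time [2]. So a failure of (a) or (b) can be guessed and verified in polynomial time, which proves the coNP bound.

Konev et al. [8] learn $\mathcal{EL}^{\rm lhs}$ TBoxes using queries "$T\models C\sqsubseteq A$?" and equivalence queries. Their algorithm runs in time polynomial in $\|T\|$ and the size of the largest counterexample, and its hypotheses are always entailed by $T$. It uses single names on right sides, which changes $\|T\|$ only polynomially.

We answer queries of the first kind by evaluation in $I$, which is correct by admissibility. We answer an equivalence query by the coNP test. If $H$ is not a base, we search by increasing length, and then symbol by symbol, for a shortest valid $C\sqsubseteq A$ not entailed by $H$. Each step is an NP query. Some axiom of $T$ supplies such an inclusion, so the counterexample has size $O(\|T\|)$. This gives the required learner, and if P = NP the solver can be dispensed with.

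For the converse, take $N_R=\emptyset$. An interpretation is then a formal context, and its bases are its implicational bases. The Duquenne–Guigues basis is one of them, and it can be computed from any other in polynomial time [18]. A learner with the stated running time and no solver would thus compute that basis in output-polynomial time. Babin [9] proved that this is impossible unless P = NP. ❑
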